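# The first-order complexity of nonlinear minimax problems: the deterministic exponent is 8/3, and randomization lowers it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to find an ε-stationary point of a nonconvex minimax problem with inequality constraints, starting from a feasible point. The $N$ functions are $G$-Lipschitz with $L$-Lipschitz gradients, and the initial gap is at most $\Delta$. One oracle call returns all function values and one weighted sum of gradients. Only calls are counted, and the dimension is unrestricted. Up to factors logarithmic in $N$ and $G/\varepsilon$, a deterministic feasible SQP algorithm needs $O(G^{2/3}L\Delta\varepsilon^{-8/3})$ calls for small ε. We prove a matching lower bound for all deterministic algorithms when $L\Delta\le G^2$ and $N\ge(G/\varepsilon)^6$. A randomized algorithm needs only $\tilde O(\varepsilon^{-5/2})$ expected calls, while every randomized algorithm needs $\Omega(\varepsilon^{-7/3})$ in the same regime. For unconstrained problems whose functions differ by affine terms, both exponents are determined: $8/3$ without randomization and $2$ with it.

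*MSC:* 90C30; 90C47; 90C60; 65K05

*Keywords:* Minimax problems; Inequality constraints; Feasible SQP algorithm; Oracle complexity; Lower bounds; Randomization

## 1. Introduction

Consider the problem

$$
\text{(P)}\qquad \min_{x\in\mathbb R^n}\ F(x)=\max_{1\le i\le m}f_i(x)\quad\text{s.t.}\quad g_j(x)\le0,\ \ 1\le j\le m'.
$$

Put $N=m+m'$ and list the $f_i$ and $g_j$ as $\varphi_1,\dots,\varphi_N$. Let $A(x)$ be the matrix with rows $\nabla\varphi_l(x)^T$, and let $c(x)$ have the entries $f_i(x)-F(x)$ and $g_j(x)$. Methods of feasible directions in the tradition of Pironneau and Polak [15] solve, at a feasible point $x$, the direction finding subproblem

$$
\min_{z,d}\ z+\tfrac L2\|d\|^2\quad\text{s.t.}\quad c_l(x)+\nabla\varphi_l(x)^Td\le z,\ \ 1\le l\le N. \tag{1.1}
$$

Jian, Quan and Zhang [7] developed a variant of (1.1) into a superlinearly convergent feasible sequential quadratic programming (SQP) algorithm. Their motivation was design problems with expensive simulations, and they restricted the subproblem to nearly active functions to save work. However, very many functions can be nearly active at once. This leaves a basic question: how many simulations does (P) require?

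By an adjoint solve or reverse-mode differentiation, any one weighted sum of gradients costs about as much as a simulation. We therefore count calls to the oracle

$$
(x,\lambda)\in\mathbb R^n\times\mathbb R^N\ \longmapsto\ \big(\varphi_1(x),\dots,\varphi_N(x);\ A(x)^T\lambda\big), \tag{1.2}
$$

which is the first-order oracle of the Lagrangian. Arithmetic is exact and free.

Let $\Lambda$ be the unit simplex in $\mathbb R^N$. A feasible point $x$ is **ε-stationary** if some $\lambda\in\Lambda$ satisfies

$$
\|A(x)^T\lambda\|\le\varepsilon,\qquad -\lambda^Tc(x)\le\varepsilon^2/L. \tag{1.3}
$$

By duality this says, up to constants, that the value of (1.1) is at least $-\varepsilon^2/L$.

We recall what is known. A single smooth function requires $\Theta(\varepsilon^{-2})$ calls [2]. Forming (1.1) in full at every iteration costs $O(N\varepsilon^{-2})$ calls. The bundle method of Zhang and Sra [22] also has order $\varepsilon^{-2}$, with a factor polynomial in the number of pieces. For general weakly convex functions with a subgradient oracle, the order is $\varepsilon^{-4}$ [10].

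Smoothing gives $\tilde O(\varepsilon^{-3})$ calls for composite problems [4], and for finite minimax problems with only logarithmic dependence on $N$ [16]. Lower bounds for general nonconvex–concave problems, such as [21], concern a different class. For a single matrix game between a ball and a simplex, the deterministic exponent is $2/3$. The lower bound is due to Kornowski and Shamir [9], and the upper bound to Karmarkar, O'Carroll and Sidford [8].

In this paper we obtain the following bounds, shown for fixed $G,L,\Delta$ and without logarithmic factors. The lower bounds require $N\ge(G/\varepsilon)^6$ and a large dimension. We call (P) *affinely coupled* if $m'=0$ and every $f_i-f_1$ is affine.

| Problem class | Deterministic | Randomized |
|---|---|---|
| General | $\varepsilon^{-8/3}$, tight | between $\varepsilon^{-7/3}$ and $\varepsilon^{-5/2}$ |
| Affinely coupled | $\varepsilon^{-8/3}$, tight | $\varepsilon^{-2}$, tight |

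The deterministic upper exponent is the one that the rate of [8] predicts for (1.1). We give a short independent proof, which also returns a multiplier. The main results are the lower bounds and the separation. Theorem 4.1 shows that a deterministic method must pay the full price of each of $\varepsilon^{-2}$ subproblems. This does not follow from the cost of one game: by Theorem 3.2, a randomized method can share work between subproblems.

Several tools are borrowed. The upper bounds use entropy smoothing [13], subspace minimization with orthogonal gradients [11,12], sketched Hessians combined with exact gradients [14], and lazy updates [3]. The lower bounds use resisting oracles [12], chains of hidden directions [2,20], and the conditioning of Gaussian matrices on adaptive queries [1].

Section 2 states the algorithms, and Section 3 analyzes them. Sections 4 and 5 prove the deterministic and randomized lower bounds. Section 6 contains some closing remarks.

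## 2. Algorithms

We use the following hypotheses. The constants $L$ and $G$ are known, and $0<\varepsilon\le G$.

**H1.** Each $\nabla\varphi_l$ is $L$-Lipschitz on $\mathbb R^n$.

**H2.** $\|\nabla\varphi_l(x)\|\le G$ for all $l$ and $x$.

**H3.** A feasible point $x^0$ is given, and $F\ge F(x^0)-\Delta$ on the feasible set.

**Remark 2.1.** Suppose that the feasible level set of $x^0$ is compact and the Mangasarian–Fromovitz condition holds on it, as in [7]. Then, for small ε, the objective multipliers in (1.3) have a sum bounded away from zero on that set. Otherwise a limit would give a vanishing convex combination of active constraint gradients. Thus (1.3) is an approximate KKT condition.

**Remark 2.2.** Let $m'=0$, and let $F_M(x)=\min_d\{F(x+d)+L\|d\|^2\}$ be the Moreau envelope. Condition (1.3) gives
$$F(x+d)+L\|d\|^2\ge F(x)-\varepsilon^2/L-\varepsilon\|d\|+\tfrac L2\|d\|^2,$$
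so $\|\nabla F_M(x)\|\le6\varepsilon$. Conversely, if $\|\nabla F_M(x)\|\le\varepsilon$, then the proximal point is ε-stationary and lies within $\varepsilon/(2L)$ of $x$. All our bounds therefore hold for this criterion too.

In Sections 2 and 3 we replace $\varphi_l(x)$ by $(L/\varepsilon^2)\varphi_l(\varepsilon x/L)$. Then $L=\varepsilon=1$, and the gradient bound and the gap become
$$T=G/\varepsilon\ge1,\qquad S=L\Delta/\varepsilon^2.$$
We assume $N\ge3$, repeating a function if necessary. At a feasible $x$, write $A=A(x)$ and $c=c(x)$, so that $\max_lc_l=0$. Put

$$
P(d)=\max_l(c+Ad)_l+\tfrac12\|d\|^2,\qquad D(\lambda)=\lambda^Tc-\tfrac12\|A^T\lambda\|^2 .
$$

Let $d^\flat=d$ if $\|d\|\le1$, and $d^\flat=d/(2\|d\|)$ otherwise.

**Lemma 2.1.** Suppose that H1 holds and $x$ is feasible.

(i) If $\lambda\in\Lambda$ and $D(\lambda)\ge-\frac12$, then $x$ is ε-stationary.

(ii) $F(x+d)-F(x)\le P(d)$, and $g_j(x+d)\le P(d)$ for all $j$.

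(iii) If $P(d)\le-\frac18$, then $P(d^\flat)\le-\frac18$. This holds with any matrix in place of $A$.

(iv) Once the values at $x$ are known, one call gives $Av$ to any prescribed accuracy.

**Proof.** Part (i) is immediate, and (ii) follows from H1. For (iii), let $\|d\|>1$. The convex function $\max_l(c+A\,\cdot)_l$ vanishes at $0$ and is at most $-\|d\|^2/2$ at $d$. Hence it is at most $-\frac14$ at $d^\flat$. For (iv), a difference quotient with step $t$ has error at most $t\|v\|^2/2$ in each entry. □

Both procedures below look for a multiplier as in (i) or a descent direction. We write $\Pi_V$ and $\Pi_V^\perp$ for the projections onto a subspace $V$ and its orthogonal complement.

**Procedure 1.** Set $\nu=1/(8\log N)$, $V_0=\{0\}$ and $t=0$. A linear map $\hat A$ is built up on the spaces $V_t$.

*Step 1.* Let $d_t$ minimize over $V_t$ the function
$$P_\nu(d)=\nu\log\Big(\frac1N\sum_l e^{(c+\hat Ad)_l/\nu}\Big)+\tfrac12\|d\|^2 .$$
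If $P_\nu(d_t)\le-\frac14$, return the direction $d_t$.

*Step 2.* Let $\lambda_t\in\Lambda$ be proportional to $(e^{(c+\hat Ad_t)_l/\nu})_l$, and put $q_t=\Pi_{V_t}^\perp A^T\lambda_t$. If $q_t=0$, return $\lambda_t$. If $\sum_{s\le t}\|q_s\|^{-2}\ge16$, return the average of $\lambda_0,\dots,\lambda_t$ with weights proportional to $\|q_s\|^{-2}$.

*Step 3.* Put $e_t=q_t/\|q_t\|$ and $V_{t+1}=V_t+\mathbb Re_t$. Define $\hat Ae_t$ by a difference quotient with $\|\hat Ae_t-Ae_t\|_\infty\le2^{-t-1}/100$. Increase $t$ and go to Step 1.

**Procedure 2.** The inputs are a matrix $Y$ with $N$ rows and a number $\kappa\ge1$. Put
$$p=1+1/\log N,\qquad \eta_0=10^{-3}T^{-2},\qquad K=\lceil130\kappa\log N\rceil .$$

*Step 1.* Let $\lambda$ be a vertex of $\Lambda$ with $\lambda^Tc=0$.

*Step 2.* Repeat the following round $\lceil\log_2(2T^2/\eta_0)\rceil$ times. Set $z=\lambda^\circ=\lambda$, and let $\mathcal B$ be the Bregman divergence of
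$$\Omega(u)=\tfrac12\|Y^T(u-\lambda^\circ)\|^2+\tfrac{81}2\kappa^2\log N\,\|u-\lambda^\circ\|_p^2 .$$
For $s=0,\dots,K-1$, put $\theta=2/(s+2)$, compute $q$ with $\|q+\nabla D((1-\theta)\lambda+\theta z)\|_\infty\le\eta_0/16$, and update
$$z\leftarrow\arg\min_{u\in\Lambda}\big\{q^Tu+\tfrac18\|u\|_p^2+2\theta\mathcal B(u,z)\big\},\qquad\lambda\leftarrow(1-\theta)\lambda+\theta z .$$

*Step 3.* If $D(\lambda)\ge-\frac12$, return $\lambda$. Otherwise return the direction $d=-A^T\lambda$.

Since $\nabla D(u)=c-AA^Tu$, each $q$ costs two calls.

**Algorithm A (deterministic).** Start from $x=x^0$ and run Procedure 1. If it returns a multiplier, stop. Otherwise replace $x$ by $x+d^\flat$ and repeat.

**Algorithm B (randomized).** The parameters are $\kappa\ge1$ and $J\in\mathbb N\cup\{\infty\}$. Start from $x=x^0$.

*Step 1: Sketch.* Let $k=\lceil C_0T^2\kappa^{-2}\log N\rceil$, where $C_0$ is a large absolute constant. Draw an $n\times k$ matrix $Z$ with independent $\mathcal N(0,1/k)$ entries. Compute $Y$ whose rows are within distance $1$ of those of $A(x)Z$.

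*Step 2: Solve.* Run Procedure 2 at $x$. If it returns a multiplier, stop.

*Step 3: Update.* If $F(x+d^\flat)\le F(x)-\frac1{10}$ and $x+d^\flat$ is feasible, replace $x$ by $x+d^\flat$. If this test fails, or $J$ steps have been accepted with the present $Y$, go to Step 1. Otherwise go to Step 2.

The iterates of both algorithms are feasible, as shown below. Trial points and difference points need not be.

## 3. Complexity analysis

**Lemma 3.1.** Suppose that H1 and H2 hold. Procedure 1 returns $\lambda\in\Lambda$ with $D(\lambda)\ge-\frac12$, or $d$ with $P(d^\flat)\le-\frac1{10}$. It uses $O\big((T\log N\,\log(2T\log N))^{2/3}\big)$ calls.

**Proof.** On every $V_t$, the rows of $\hat A-A$ have norm at most $0.01$. Smoothing lowers the maximum by at most $\nu\log N=\frac18$. Hence Lemma 2.1(iii), applied to $\hat A$, shows that a returned direction satisfies $P(d^\flat)\le-\frac18+0.01$.

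Optimality of $d_t$ means $\Pi_{V_t}\hat A^T\lambda_t=-d_t$. For $s\le t$ we have $d_s\in V_t$, so the decrease of $P_\nu$ equals its Bregman divergence:

$$
\begin{aligned}
P_\nu(d_s)-P_\nu(d_t)&=\nu\,\mathrm{KL}(\lambda_t\|\lambda_s)+\tfrac12\|d_s-d_t\|^2\\
&\ge\nu\|\sqrt{\lambda_s}-\sqrt{\lambda_t}\|^2+\tfrac12\|d_s-d_t\|^2 .
\end{aligned}\tag{3.1}
$$

Square roots are taken entrywise. As long as Step 1 does not return, $-\frac14<P_\nu(d_t)\le P_\nu(0)\le0$. Thus $\|d_t\|^2\le\frac12$, and
$$-\tfrac14<P_\nu(d_t)\le\lambda_t^T(c+\hat Ad_t)+\tfrac12\|d_t\|^2=\lambda_t^Tc-\tfrac12\|d_t\|^2 .$$

Suppose that Step 2 returns $\bar\lambda$, and let $\bar d,\bar q$ be the corresponding averages. The $q_s$ are orthogonal, so $\|\bar q\|\le\frac14$. Therefore $\|A^T\bar\lambda\|\le\|\bar d\|+0.26$ and $\bar\lambda^Tc\ge-\frac14+\frac12\|\bar d\|^2$. It follows that
$$D(\bar\lambda)\ge-\tfrac14-0.26/\sqrt2-0.26^2/2>-\tfrac12 .$$

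To count the calls, suppose that passes $0,\dots,K$ all reach Step 3, where $K\ge1$. Put $w_l=\max_{t\le K}\lambda_{t,l}$ and $W=\sum_lw_l$. We bound $W$ by the dyadic argument of Rademacher and Menshov.

Each interval $[0,t]$ is a union of dyadic intervals, at most one of each length. For each fixed length, (3.1) bounds the sum of the squared increments of $\sqrt{\lambda_t}$ over the dyadic intervals in $[0,K]$ by $1/(4\nu)$. In each coordinate, bound the largest increment of a given length by the root of the sum of their squares. Minkowski's inequality then gives

$$
\sqrt W\le1+(1+\log_2K)/(2\sqrt\nu). \tag{3.2}
$$

For $t<K$ put $\delta_t=P_\nu(d_t)-P_\nu(d_{t+1})$ and $E_t=\sum_lw_l(\hat Ae_t)_l^2$. Bessel's inequality gives $\sum_tE_t\le(T+0.01)^2W$. Since $\|q_t\|=\lambda_t^TAe_t>\frac14$, optimality of $d_{t+1}$ gives
$$\tfrac12\|q_t\|\le\lambda_t^T\hat Ae_t=(\lambda_t-\lambda_{t+1})^T\hat Ae_t+(d_t-d_{t+1})^Te_t .$$
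The first term on the right is at most $2\sqrt{E_t}\,\|\sqrt{\lambda_t}-\sqrt{\lambda_{t+1}}\|$. By (3.1) and the Cauchy–Schwarz inequality,
$$1\le4\|q_t\|^{-2}\,\delta_t\,(4E_t/\nu+2).$$
Take cube roots, sum, and apply Hölder's inequality with $\sum\|q_t\|^{-2}<16$ and $\sum\delta_t\le\frac14$. We obtain
$$K^3\le16\big(4(T+0.01)^2W/\nu+2K\big).$$
By (3.2), $K^3=O(T^2\log^2N\log^2(2K)+K)$. Each pass uses two calls, and the bound follows. □

By Lemma 2.1(ii), each step of Algorithm A preserves feasibility and lowers $F$ by at least $\frac1{10}$. There are at most $10S$ steps, which proves the first theorem.

**Theorem 3.1.** Suppose that H1–H3 hold. Algorithm A has feasible iterates with decreasing objective values. It stops at an ε-stationary point after
$$O\Big(\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\Big(\frac G\varepsilon\,\log N\,\log\frac{2G\log N}{\varepsilon}\Big)^{2/3}\Big)$$
calls.

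We turn to Algorithm B. Call $Y$ *accurate at $x$* if

$$
\big|\,\|Y^T\delta\|-\|A(x)^T\delta\|\,\big|\le3\kappa\|\delta\|_1\quad\text{whenever }\textstyle\sum_l\delta_l=0. \tag{3.3}
$$

**Lemma 3.2.** Suppose that H1 and H2 hold. Procedure 2 uses $O(\kappa\log N\log2T)$ calls. If $Y$ is accurate at $x$, any direction it returns satisfies $P(d)\le-\frac18$.

**Proof.** The count is immediate. Let $\lambda^*$ minimize $\Psi(u)=-D(u)+\frac18\|u\|_p^2$ on $\Lambda$, and put $\Psi^*=\Psi(\lambda^*)$.

We have $\|\delta\|_1\le3\|\delta\|_p$, and $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$. Consider the norm $(\|Y^T\delta\|^2+81\kappa^2\|\delta\|_p^2)^{1/2}$. In this norm $\Omega$ is 1-strongly convex, and by (3.3), $-D$ is 2-smooth on $\Lambda$.

A round is the accelerated method of Tseng [17]. Let $\ell\le\Psi$ be obtained from $\Psi$ by linearizing $-D$ at $(1-\theta)\lambda+\theta z$. Smoothness, followed by the three-point inequality for the updated point $z^+$, gives
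$$
\begin{aligned}
\Psi(\lambda^+)&\le(1-\theta)\Psi(\lambda)+\theta\big[\ell(z^+)+2\theta\mathcal B(z^+,z)\big]\\
&\le(1-\theta)\Psi(\lambda)+\theta\Psi^*+2\theta^2\big[\mathcal B(\lambda^*,z)-\mathcal B(\lambda^*,z^+)\big]+\theta\eta_0/8 .
\end{aligned}
$$
Subtract $\Psi^*$, divide by $\theta^2$, and sum. At the end of the round,
$$\Psi(\lambda)-\Psi^*\le8\Omega(\lambda^*)/K^2+\eta_0/4 .$$

For any $u\in\Lambda$, strong convexity gives

$$
\Psi(u)-\Psi^*\ge\tfrac12\|A^T(u-\lambda^*)\|^2+\frac{\|u-\lambda^*\|_p^2}{8\log N}. \tag{3.4}
$$

By (3.3) and (3.4), $\Omega(\lambda^*)\le1000\kappa^2\log^2N\,(\Psi(\lambda^\circ)-\Psi^*)$. Each round thus halves the gap, up to $\eta_0/4$. The initial gap is at most $T^2$, so the final gap is at most $\eta_0$.

Put $d^*=-A^T\lambda^*$. Optimality of $\lambda^*$ gives $(u-\lambda^*)^T(c+Ad^*)\le\frac18$ for all $u\in\Lambda$. Hence
$$P(d^*)\le D(\lambda^*)+\tfrac18\le D(\lambda)+\tfrac14+\eta_0 .$$
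By (3.4), $\|d-d^*\|\le\sqrt{2\eta_0}$. Also, $P$ is $2T$-Lipschitz on the ball of radius $T$. Thus $P(d)\le D(\lambda)+\frac38<-\frac18$. □

**Theorem 3.2.** Suppose that H1–H3 hold. With either choice of parameters below, Algorithm B has feasible iterates with decreasing objective values, and almost surely stops at an ε-stationary point.

(i) With $\kappa=J=\lceil\sqrt{G/\varepsilon}\,\rceil$, the expected number of calls is
$$O\Big(\Big(\frac G\varepsilon+\sqrt{\frac G\varepsilon}\,\frac{L\Delta}{\varepsilon^2}\log\frac{2G}\varepsilon\Big)\log N\Big).$$

(ii) If (P) is affinely coupled, $\kappa=1$ and $J=\infty$, it is
$$O\Big(\Big(\frac{G^2}{\varepsilon^2}+\frac{L\Delta}{\varepsilon^2}\log\frac{2G}\varepsilon\Big)\log N\Big).$$

**Proof.** The matrix deviation inequality [19, Theorem 9.1.1] states that, for a bounded set $\mathcal C\subset\mathbb R^n$ and a standard normal vector $g$,
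$$\mathbb E\sup_{u\in\mathcal C}\big|\|Z^Tu\|-\|u\|\big|\le Ck^{-1/2}\,\mathbb E\sup_{u\in\mathcal C}|g^Tu| .$$
Let $\hat x$ be the point where a sketch is drawn, and take $\mathcal C=\mathrm{conv}\{\pm\nabla\varphi_l(\hat x)\}$. The last expectation is at most $T\sqrt{2\log2N}$. So, for large $C_0$ and conditionally on the past, the supremum on the left is at most $\kappa$ with probability at least $\frac12$. Call such a sketch *good*.

A good sketch satisfies (3.3) at $\hat x$ with $2\kappa$ in place of $3\kappa$. In case (i), it is used only within distance $\kappa$ of $\hat x$, so it remains accurate by H1. In case (ii), $A(x)^T\delta$ does not depend on $x$ when $\sum_l\delta_l=0$, so it is accurate everywhere. These statements hold for all such $x$ simultaneously, so the dependence of later iterates on $Z$ does no harm.

By Lemmas 2.1 and 3.2, a good sketch leads to termination or to $J$ accepted steps. At most $10S$ steps are accepted. The expected number of sketches is therefore at most $2(10S/J+1)$. Each sketch costs $O(k)$ calls and accounts for at most one run of Procedure 2 without an accepted step. Adding the costs proves both bounds. □

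## 4. Lower bound for deterministic algorithms

From now on $m'=0$ and $x^0=0$. We assume the following, where $c_0>0$ is a sufficiently small absolute constant.

**H4.** $L\Delta\le G^2$, $\ \varepsilon\le c_0L\Delta/G$, and $m\ge(G/\varepsilon)^6$.

If $L\Delta>G^2$, the results apply with $G^2/L$ in place of $\Delta$. We say that an output *fails* if its distance from every ε-stationary point exceeds $\varepsilon/L$. Algorithms may query arbitrary points and weights.

### 4.1. A family of problems

Both lower bounds use a problem with $S$ stages, where $S$ and $T$ are now integers with $3\le T\le S\le T^2$. A clock variable $\tau$ selects the stage. In stage $t$, stationarity forces a variable $y$ close to the projection of a vector $z_t$ onto the kernel of a matrix. This opens a gate, which exposes a hidden vector $u_t$, called a key. The clock cannot advance without the key.

We fix the following functions.

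- $\omega:\mathbb R\to[0,1]$ is smooth and nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$.
- $\beta:\mathbb R\to[0,1]$ is smooth, zero outside $(-1,0)$, and equal to $1$ on $[-\frac34,-\frac14]$.
- $\chi(\tau)=\int_{-\infty}^\tau\max\{0,1-|a|\}\,da$ and $\chi_0(\tau)=\int_0^\tau\max\{-1,\min\{1,2a-1\}\}\,da$.
- $\pi(y)=y/\sqrt{1+\|y\|^2}$.
- $h(y)=\|y\|^2/2$ for $\|y\|\le2$, and $h(y)=2\|y\|-2$ otherwise.

Put $B=16+8\|\beta'\|_\infty$, $\eta=1/(12800\|\omega'\|_\infty)$, $\mu=\eta/64$ and $\varepsilon_0=\mu/2$.

The variable is $x=(\tau,\xi_1,\dots,\xi_S,y)$, with $\tau$ scalar. The data are unit keys $u_t$ in the spaces of the $\xi_t$, unit vectors $z_t$ and orthonormal vectors $v_t$ in the space of $y$, and a smooth matrix function $M(\tau)$. We require:

**(C1)** The rows of $M(\tau)$, $TM'(\tau)$ and $T^2M''(\tau)$ have norm at most $T$.

**(C2)** For each $t$ there are $p_t$ and $\sigma_t$ with $v_t^Tp_t\ge\frac14$ and $\|\sigma_t\|_1\le1$ such that, for $\tau\in[t-1,t]$,
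$$M(\tau)p_t=0,\qquad z_t=p_t+M(\tau)^T\sigma_t .$$

In particular $\|p_t\|\le1$. Define
$$w_t=u_t^T\pi(\xi_t),\qquad\omega_t=\omega(w_t),\qquad\gamma_t=\omega(4v_t^T\pi(y)),$$
with $\omega_t=1$ for $t\le0$ and $\omega_t=0$ for $t>S$. With all sums over $1\le t\le S$, put $z=\sum_t\beta(\tau-t)\omega_{t-1}z_t$ and

$$
\begin{aligned}
\Phi(x)={}&B\Big[\chi_0(\tau)-2\sum_t(1+\chi(\tau-t))\omega_t\Big]+h(y-z)\\
&-\eta\sum_t(\gamma_t\omega_{t-1}+\omega_t+\omega_{t+1})(1+w_t)+\mu\sum_t\sqrt{1+\|\xi_t\|^2}.
\end{aligned}\tag{4.1}
$$

Let $r(x)=M(\tau)\rho(y)$. If $M$ is constant, $\rho$ is the identity. Otherwise $\rho(y)=T\varrho(\|y\|/T)y/\|y\|$, where $\varrho$ is a fixed smooth concave function equal to the identity on $[0,1]$ and constant on $[2,\infty)$.

The objective functions are any family of functions $\Phi+\alpha r_j$ with $|\alpha|\le1$ that contains $\Phi\pm r_j$ for every $j$. Thus $F=\Phi+\|r\|_\infty$.

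**Lemma 4.1.** Under (C1), there is an absolute constant $L_0\ge1$ such that H1–H3 hold with the constants $L_0$, $L_0T$ and $L_0S$.

**Proof.** Regard the first and third terms of (4.1) as functions of $\tau$, the $w_t$ and the numbers $o_t=v_t^T\pi(y)$. Their first and second partial derivatives are bounded almost everywhere. At any point, each row of the Hessian has boundedly many nonzero entries.

At most 256 of the $o_t$ exceed $\frac1{16}$, so the gradient with respect to $(o_t)$ has bounded norm. Each $w_t$ depends on its own block, and $\pi$ has bounded first and second derivatives. The chain rule therefore bounds the Hessian in $x$.

At most one summand of $z$ is nonzero at a time, and $\nabla h$ is bounded and 1-Lipschitz. This handles the second term. The last term is block separable. Hence $\nabla\Phi$ is $O(1)$-Lipschitz, $\|\nabla\Phi\|=O(\sqrt S)$, and $\Phi(0)-\inf\Phi=O(S)$.

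If $M$ is constant, then $r$ is linear. Otherwise $\rho$ and its first two derivatives are $O(T)$, $O(1)$ and $O(1/T)$. In both cases (C1) shows that $\nabla r_j$ is $O(1)$-Lipschitz and has norm $O(T)$. Finally, $r(0)=0$. □

**Lemma 4.2.** Suppose that (C1) and (C2) hold. If a convex combination of the objective functions has gradient norm at most $\varepsilon_0$ and value at least $F(x)-\varepsilon_0^2$ at $x$, then $w_S\ge\frac12$.

**Proof.** The combination has the form $\Phi+\sigma^Tr$, where

$$
\|\sigma\|_1\le1,\qquad\sigma^Tr\ge\|r\|_\infty-\varepsilon_0^2. \tag{4.2}
$$

*The keys.* Let $a=-\partial\Phi/\partial w_t$. Through $\omega_t$, the term $h(y-z)$ contributes at least $-2\omega'(w_t)$ to $a$, and the first term contributes at least $2B\omega'(w_t)$. Hence
$$a\ge\eta(\gamma_t\omega_{t-1}+\omega_t+\omega_{t+1})\ge0 .$$
Let $g$ be the gradient with respect to $\xi_t$, so $\|g\|\le\mu/2$, and put $b=\sqrt{1+\|\xi_t\|^2}$. Direct calculation gives
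$$g^T\pi(\xi_t)=-aw_t/b^3+\mu(1-b^{-2}),\qquad g^Tu_t=-a(1-w_t^2)/b+\mu w_t .$$

Suppose that $w_t<\frac12$. If $b>2$, the first identity gives $w_t>0$ and $a/b^3\ge\mu/2$. The second then gives $a/b\le4\mu/3$, which is a contradiction. So $b\le2$ and $1-w_t^2\ge\frac14$, and the second identity yields $a\le8\mu$. We have proved

$$
w_t<\tfrac12\ \Longrightarrow\ \gamma_t\omega_{t-1}+\omega_t+\omega_{t+1}\le\tfrac18. \tag{4.3}
$$

Assume now that $w_S<\frac12$, and let $t$ be the first index with $w_t<\frac12$. Then $\omega_i=1$ for $i<t$. By (4.3), $\gamma_t\le\frac18$, and by induction $\omega_i\le\frac18$ for all $i\ge t$.

*The size of $y$.* The $y$-gradient of the third term of (4.1) has norm at most $128\eta\|\omega'\|_\infty=0.01$. Hence
$$\bar g=\nabla h(y-z)+\rho'(y)^TM(\tau)^T\sigma$$
has norm at most $0.02$. By concavity, $\rho'(y)y=\vartheta\rho(y)$ for some $\vartheta\in[0,1]$. If $\|y-z\|\ge2$, then (4.2) and $\|z\|\le1$ give
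$$2\|y-z\|-2-\varepsilon_0^2\le\bar g^Ty\le0.02(\|y-z\|+1),$$
which is impossible. Thus $\|y-z\|<2$ and $\|y\|<3$, and $\rho$ is the identity near $y$.

*The clock.* The $\tau$-derivative of the bracket in (4.1) is the piecewise linear interpolant of the values $1-2\omega_i$ at the integers $i$. It is at most $-\frac14$ for $\tau\le t-\frac34$, and at least $\frac14$ for $\tau\ge t-\frac14$. The other terms of $\Phi+\sigma^Tr$ contribute at most $2\|\beta'\|_\infty+3$ in absolute value. The choice of $B$ forces $\tau\in(t-\frac34,t-\frac14)$, so $z=z_t$.

*The gate.* By (C2), $\bar g=y-p_t+M(\tau)^T(\sigma-\sigma_t)$. Multiplying by $y-p_t$ and using (4.2), we get
$$\|y-p_t\|^2-\varepsilon_0^2\le0.02\|y-p_t\| .$$
So $\|y-p_t\|\le0.03$, and $v_t^T\pi(y)\ge0.22/1.44>\frac18$. This means $\gamma_t=1$, a contradiction. □

To return to the given parameters, put $c_1=\varepsilon_0/L_0$ and

$$
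T=\lfloor c_1G/\varepsilon\rfloor,\qquad S=T\lfloor c_1L\Delta/(2G\varepsilon)\rfloor. \tag{4.4}
$$

Under H4, $T$ exceeds any required absolute constant, $T\le S\le T^2$, and $S=\Theta(L\Delta/\varepsilon^2)$. Replace each function $f$ by
$$\frac{L_0\varepsilon^2}{L\varepsilon_0^2}\,f\Big(\frac{L\varepsilon_0}{L_0\varepsilon}\,x\Big).$$
Then H1–H3 hold with $L,G,\Delta$, and ε-stationary points satisfy the hypothesis of Lemma 4.2. Since $w_S$ is 1-Lipschitz before scaling, **every output with $w_S\le\frac14$ fails**. We continue to work with the unscaled functions.

### 4.2. The resisting oracle

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Suppose that H4 holds and $n$ is sufficiently large. Every deterministic algorithm that makes at most
$$c\,(G/\varepsilon)^{2/3}\,L\Delta/\varepsilon^2$$
calls fails on some affinely coupled problem satisfying H1–H3.

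**Proof.** Put $q=\lfloor(T/2)^{2/3}/2\rfloor$, $K=(2q)^{3/2}\le T/2$ and $Q=Sq$. Take orthonormal vectors $e_{t,j}$ for $1\le t\le S$ and $0\le j\le2q$, to be chosen below. The constant matrix $M$ has the rows
$$M_{t,1}=K\big(e_{t,0}/\sqrt{2q}-e_{t,1}\big),\qquad M_{t,j}=K(e_{t,j-1}-e_{t,j})\quad(2\le j\le2q).$$
Condition (C1) holds. Set
$$z_t=e_{t,0},\qquad v_t=\frac1{\sqrt q}\sum_{j>q}e_{t,j},\qquad p_t=\frac12e_{t,0}+\frac1{2\sqrt{2q}}\sum_{j\ge1}e_{t,j}.$$
Then $Mp_t=0$, $v_t^Tp_t=1/\sqrt8$, and
$$z_t-p_t=\sum_{j=1}^{2q}\frac{2q-j+1}{2K\sqrt{2q}}\,M_{t,j}.$$
The coefficients sum to at most $\frac12$, so (C2) holds.

Each row is represented by the $2(Q+1)$ functions
$$\Phi\pm\alpha^{t,j}_l\,r_{t,j},\qquad1\le l\le Q+1,$$
where $\|\alpha^{t,j}\|_\infty=1$. There are $4Q(Q+1)\le m$ such functions, and the remaining ones are copies of $\Phi$. All differences are linear.

For a weight vector $\lambda$, let $\lambda^{t,j}\in\mathbb R^{Q+1}$ list the differences between the weights of the plus and minus functions. In the answer (1.2), the gradient of $r_{t,j}$ has the coefficient $(\alpha^{t,j})^T\lambda^{t,j}$.

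Consider an algorithm with fewer than $Q$ calls. By padding, regard its output as the point of call $Q$. After receiving call $i=(t-1)q+j$, where $1\le j\le q$, and before answering it, choose:

- $e_{t,j}$ and $\alpha^{t,j}$;
- if $j=1$, also $e_{t,0}$;
- if $j=q$, also $u_t$, and $e_{t,j'}$ and $\alpha^{t,j'}$ for all $j'>q$.

Each new $e$ is orthogonal to the earlier $e$'s and to the $y$-parts of calls $1,\dots,i$. The key $u_t$ is orthogonal to their $\xi_t$-parts. Each new $\alpha^{t,j'}$ is orthogonal to the vectors $\lambda^{t,j'}$ of these calls, which is possible because $i<Q+1$.

We check that the answer to call $i$ does not depend on later choices. At this call, $w_{t'}=0$ and $v_{t'}^Ty=0$ for all $t'\ge t$. So $\omega_{t'}$ and $\gamma_{t'}$ vanish nearby, and $\Phi$ locally involves only data already chosen.

A row whose $\alpha$ is chosen later consists of vectors chosen at time $i$ or later. Its value at call $i$ is therefore zero. Its gradient has coefficient zero by the choice of $\alpha$.

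Thus all answers agree with the completed problem. The output has $w_S=0$, so it fails. By (4.4), $Q$ has the stated order. □

## 5. Lower bound for randomized algorithms

By Theorem 3.2(ii), a constant matrix cannot give an exponent above $2$ against randomized algorithms. We therefore change the matrix every $T$ stages.

Keep (4.4), and put $s=400T$ and $k=\lfloor c_2T^{4/3}\rfloor$, where $c_2$ is a small absolute constant. Under H4, we may assume that $k/s$ is large. Stage $t$ belongs to *epoch* $e=\lceil t/T\rceil$. The variable $y$ consists of one scalar $\zeta_t$ per stage and one block $y^e\in\mathbb R^{k+s}$ per epoch.

Draw, all independently, a $k\times(k+s)$ standard Gaussian matrix $\Gamma_e$ for each epoch and a vector $a_t\sim\mathcal N(0,I_{k+s}/s)$ for each stage. Decompose
$$a_t=\bar a_t+\Gamma_e^Tb_t,\qquad\bar a_t\in\ker\Gamma_e .$$
Within each epoch, obtain the $v_t$ from the $\bar a_t$ by the Gram–Schmidt process, in the order of the stages. They lie in the block $y^e$. Let $z_t$ be the coordinate vector of $\zeta_t$.

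Fix a smooth function $\psi$ that equals $1$ on $[-1,0]$ and vanishes outside $(-\frac32,\frac12)$. The entries of $M(\tau)y$ are

$$
2\sqrt T\,(\zeta_t-a_t^Ty^e)\qquad\text{and}\qquad\frac{32k}s\,\psi(\tau/T-e)\,(\Gamma_ey^e)_i. \tag{5.1}
$$

The objective functions are $\Phi\pm r_j$, padded with copies of $\Phi$.

**Lemma 5.1.** Conditions (C1) and (C2) hold with probability at least $0.99$.

**Proof.** Let $\bar A$ have as columns the $\bar a_t$ of one epoch, and drop the index $e$. Each of the following standard estimates fails with probability $e^{-\Omega(T)}$:

- the singular values of $\bar A$ lie in $[0.9,1.1]$ [18, Corollary 5.35];
- the pseudoinverse satisfies $\|\Gamma^\dagger\|_F\le7\sqrt{k/s}$ and $\|\Gamma^\dagger\|\le6\sqrt{k+s}/s$ [6, Proposition 10.4];
- the rows of $\Gamma$ and the vectors $\sqrt s\,a_t$ have norm at most $2\sqrt{k+s}$.

The two kinds of rows in (5.1) then have norms $O(\sqrt k)$ and $O(k^{3/2}/s)=O(c_2^{3/2}T)$. This gives (C1) for small $c_2$ and large $T$.

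Let $\iota\in\mathbb R^T$ be the coordinate vector of stage $t$ within its epoch, and put $\theta=(I+\bar A^T\bar A)^{-1}\iota$. In the variables $(\zeta,y^e)$ of this epoch, set $p_t=(\iota-\theta,\bar A\theta)$. Then $M(\tau)p_t=0$. Since $\|\theta-\iota/2\|\le0.06$,
$$v_t^Tp_t\ge0.9/2-1.1\cdot0.06>\tfrac14 .$$

Put $b=\sum_i\theta_ib_i$, summing over the stages of the epoch. For $\tau\in[t-1,t]$, we have $z_t-p_t=M(\tau)^T\sigma_t$ with
$$\sigma_t=\big(\theta/(2\sqrt T),\ sb/(32k)\big).$$
The first part has $\ell_1$-norm at most $\frac12$.

Given $\Gamma$ and $\bar A$, the vector $b$ has the law of $\|\theta\|s^{-1/2}(\Gamma^\dagger)^Tg$, with $g$ standard normal. By Gaussian concentration, except with probability $e^{-s/2}$,
$$\|b\|_1\le\sqrt{k/s}\,\big(\|\Gamma^\dagger\|_F+\sqrt s\,\|\Gamma^\dagger\|\big)\le16k/s .$$
Thus $\|\sigma_t\|_1\le1$. A union bound over the $S\le T^2$ stages completes the proof. □

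An opened gate discloses a kernel vector exactly. The next lemma shows that this gives little help in finding the others.

**Lemma 5.2.** Consider one epoch, with its stages numbered from $1$, and let $0\le j\le T$. An observer knows $\bar a_i$ and $b_i$ for $i\le j$, together with any data independent of $(\Gamma,a_1,\dots,a_j)$. Through adaptive products, the observer has learned $\Gamma$ on a subspace $R$ and $\Gamma^T$ on a subspace $U$. Suppose that
$$\bar a_i\in R,\quad b_i\in U\quad(i\le j),\qquad\Gamma R\subseteq U,\qquad\dim U\le k/2 .$$
Put $\mathcal K=\Pi_R^\perp\ker\Gamma$. Then any unit vector $v\perp R$ chosen by the observer satisfies
$$\mathbb E\big[-\log(1-\|\Pi_{\mathcal K}v\|^2)\ \big|\ \text{the observer's information}\big]\le4s/k .$$

**Proof.** We first find the conditional law of $\Gamma$. Write $\Gamma=W^{1/2}O$, where $W$ is Wishart with $k+s$ degrees of freedom, and $O$ is an independent uniformly distributed matrix with orthonormal rows. The matrix $W$ is independent of $(O,\bar a_1,\dots,\bar a_j)$. Given these $\bar a_i$, rotation invariance makes $O$ uniform on their orthogonal complement.

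By the polar decomposition of Lebesgue measure, the restriction of $\Gamma$ to that complement then has density proportional to
$$\det(\Gamma\Gamma^T)^{j/2}e^{-\|\Gamma\|_F^2/2}.$$
Given $\Gamma$ and the $\bar a_i$, the $b_i$ are independent, each with density proportional to $\det(\Gamma\Gamma^T)^{1/2}e^{-s\|\Gamma^Tb_i\|^2/2}$. By Bayes' rule, conditioning on them raises the exponent of the determinant to $j$.

Each adaptive product is a linear measurement determined by earlier answers. These products therefore restrict the density to the affine set consistent with the answers. On that set every $\Gamma^Tb_i$ is constant.

Since $\Gamma R\subseteq U$, the affine set is parametrized by $\Xi_0=\Pi_U^\perp\Gamma$, an arbitrary map into $U^\perp$ that vanishes on $R$. Put
$$H=(\Gamma^TU)^\perp,\qquad H'=\Pi_R^\perp H,\qquad k'=k-\dim U,\qquad d'=\dim H'\le k'+s .$$
Let $\Xi$ be the $k'\times d'$ matrix of $\Xi_0$ on $H'$. Then $\mathcal K=\ker\Xi$, and $\Xi$ has full row rank almost surely.

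By a Schur complement, $\det(\Gamma\Gamma^T)$ is a known constant times $\det(\Xi\Theta\Xi^T)$. Here $\Theta=\Pi_R^\perp\Pi_H\Pi_R^\perp$ is known and positive definite on $H'$. Hence $\Xi$ has density proportional to

$$
\det(\Xi\Theta\Xi^T)^j\,e^{-\|\Xi\|_F^2/2}. \tag{5.2}
$$

If $v\perp H'$, there is nothing to prove. Otherwise we may assume $v\in H'$, since projecting $v$ onto $H'$ and normalizing can only increase $\|\Pi_{\mathcal K}v\|$.

In the polar decomposition $\Xi=W_1^{1/2}O_1$, the determinant in (5.2) is $\det W_1\det(O_1\Theta O_1^T)$. So $W_1$ is Wishart with $d'+2j$ degrees of freedom and is independent of $O_1$. It follows that

$$
\|\Xi v\|^2=(1-\|\Pi_{\mathcal K}v\|^2)\,X,\qquad X\sim\chi^2_{d'+2j}. \tag{5.3}
$$

Now fix $\Xi$ on $v^\perp$, and regard the determinant in (5.2) as a function of $\xi=\Xi v$. By the Cauchy–Binet formula, it is a sum of squares of affine functions of $\xi$. Its $j$th power is therefore convex, and its average over the sphere $\|\xi\|=a$ is nondecreasing in $a$. Thus $\|\Xi v\|^2$ stochastically dominates $\chi^2_{k'}$.

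Jensen's inequality gives $\mathbb E\log X\le\log(d'+2j)$ and $\mathbb E\log\chi^2_{k'}\ge\log(k'-2)$. By (5.3), the expectation in the lemma is at most
$$\log\frac{k'+s+2T}{k'-2}\le\frac{s+2T+2}{k/2-2}\le\frac{4s}k .\qquad\square$$

**Theorem 5.1.** There is an absolute constant $c>0$ with the following property. Suppose that H4 holds and $n$ is sufficiently large.

(i) Every randomized algorithm that makes at most $c\,(G/\varepsilon)^{1/3}L\Delta/\varepsilon^2$ calls fails with probability at least $\frac12$ on some problem satisfying H1–H3.

(ii) Every randomized algorithm that makes at most $c\,L\Delta/\varepsilon^2$ calls fails with probability at least $\frac12$ on some affinely coupled problem satisfying H1–H3.

**Proof.** (i) Put $q=\lfloor k/(10^5s)\rfloor=\Theta(T^{1/3})$. Use the random data above, and draw the keys independently and uniformly from the unit sphere of $\mathbb R^{1600S^2q}$. Fix the random seed of an algorithm with fewer than $\lfloor Sq/2\rfloor$ calls. Let it submit its output as all further calls.

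*A simulation.* We proceed through stages $1,\dots,S$, with all $a_t$ known from the start. A call submitted in stage $t$ is a *hit* if $v_t^T\pi(y)\ge\frac1{16}$.

- A hit ends the stage unanswered, and it is resubmitted in the next stage.
- Any other call is answered with $\omega_i$ and $\gamma_i$ replaced by zero for all $i\ge t$.
- The stage also ends after $q$ answered calls.
- At the end of the stage, $u_t$, $\bar a_t$ and $b_t$ are disclosed.

There are at most $Sq$ submissions. Those in stage $t$ are independent of the keys $u_i$ with $i\ge t$. By Chebyshev's inequality and a union bound, with probability at least $0.99$, every submission in every stage $t$ has $w_i<\frac14$ for all $i\ge t$.

On this event the simulated answers are the true ones. Indeed, $\gamma_t$ vanishes near an answered call, and for $i>t$ the gate $\gamma_i$ is multiplied by $\omega_{i-1}$, which vanishes nearby.

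*A potential.* For each epoch maintain subspaces $R_e$ and $U_e$, initially zero. A submission concerns at most three epochs: the current one, and at most two for which $\psi(\tau/T-e)$ or its derivative is nonzero. For each of them:

- add $y^e$ to $R_e$;
- add to $U_e$ both $\Gamma_ey^e$ and the vector of net weights on the rows of $\Gamma_e$.

At the end of stage $t$, add $\bar a_t$ to $R_e$ and $b_t$ to $U_e$ for its epoch. Then $\Gamma_eR_e\subseteq U_e$ after every update. Since $\rho(y)$ is parallel to $y$, the answers are determined by the disclosed data, $\Gamma_e|_{R_e}$ and $\Gamma_e^T|_{U_e}$.

Call an epoch *overloaded* if $\dim U_e$ ever exceeds $k/2$. The dimensions of the $U_e$ sum to at most $7Sq$. So overloaded epochs contain at most $14SqT/k$ stages.

Let $\mathcal P_e$ be minus the logarithm of the Gram determinant of the vectors $\Pi_{R_e}^\perp v_i$, taken over the unfinished stages $i$ of epoch $e$. It is zero at the start and after the last stage of the epoch. It changes in two ways.

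First, let a unit vector $v\perp R_e$ be added to $R_e$. The vectors $\Pi_{R_e}^\perp v_i$ lie in $\mathcal K=\Pi_{R_e}^\perp\ker\Gamma_e$. By the rank-one determinant formula, $\mathcal P_e$ increases by at most

$$
-\log(1-\|\Pi_{\mathcal K}v\|^2). \tag{5.4}
$$

Second, at the end of stage $t$, adding $\bar a_t$ to $R_e$ is the same as adding $v_t$. By a Schur complement, $\mathcal P_e$ decreases by exactly $-\log\|\Pi_{R_e}^\perp v_t\|^2$, computed before the addition. If the stage ended with a hit, then $\|\Pi_{R_e}v_t\|\ge\frac1{16}$, and this decrease is at least $\frac1{256}$.

Consequently, the number of hits in an epoch is at most 256 times the sum of its terms (5.4).

*Bounding the increases.* Fix a stage $t$ and a position $i\le q$ within it. If the $i$th submission of stage $t$ occurs, it coincides with that of a modified run in which hits in stage $t$ are ignored. As (5.4) is nonnegative, it suffices to bound its expectation in the modified run.

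For any fixed epoch $e$, an observer as in Lemma 5.2 can reproduce that run up to this submission. The observer is given all keys, the data of all other epochs, and the following data of epoch $e$: the pairs $(\bar a_{t'},b_{t'})$ for $t'<t$, and the vectors $a_{t'}$ for $t'\ge t$. The earlier $a_{t'}$ are recovered from the products $\Gamma_e^Tb_{t'}$. Earlier hits are recognized from the $\bar a_{t'}$.

Hence (5.4) has conditional expectation at most $4s/k$ whenever $\dim U_e\le k/2$. The observer also knows whether the submission concerns epoch $e$, and it concerns at most three epochs. Summing over epochs, stages and positions gives
$$\mathbb E[\text{number of hits}]\le256\cdot3Sq\cdot\frac{4s}k+\frac{14SqT}k\le0.031\,S .$$

By Markov's inequality, with probability at least $0.93$ at most half of the stages end with a hit. In that case at least $Sq/2$ calls are answered, so the output is submitted by stage $S$. On the key event above, it has $w_S<\frac14$.

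Together with Lemma 5.1, this shows that with probability at least $0.9$ the problem is admissible and the output fails. Averaging over the seed and then fixing a problem proves (i).

(ii) Take $M=0$, let $z_t=v_t=p_t$ be distinct coordinate vectors, and draw the keys as above. Answer call $i$ with $\omega_t$ replaced by zero for $t\ge i$. This answer depends only on the keys $u_1,\dots,u_i$, so call $i$ is independent of $u_i,\dots,u_S$. The same union bound shows that, with probability at least $0.99$, these answers are true and an output produced after fewer than $S$ calls has $w_S<\frac14$. □

## 6. Concluding remarks

Under H4, Theorems 3.1 and 4.1 determine the deterministic complexity of (P) as $G^{2/3}L\Delta\varepsilon^{-8/3}$, up to logarithmic factors. The lower bound covers every deterministic first-order method, including those with active sets, quasi-Newton matrices or nonmonotone line searches as in [7]. Theorem 3.2 shows that randomization lowers the exponent. Theorem 5.1 shows that it cannot, in general, reach the exponent $2$ of smooth minimization.

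We have not determined the general randomized exponent, which lies between $7/3$ and $5/2$. Algorithm B discards its sketch after about $(G/\varepsilon)^{1/2}$ steps, whereas the problems of Section 5 keep each matrix for about $G/\varepsilon$ stages. The gap between the bounds comes from this difference. The sharp dependence on $N$ below the range in H4 also remains open.

Finally, the algorithms are designed to settle an evaluation count. They use exact arithmetic and solve auxiliary convex programs whose cost is not counted, and we have not tested them numerically.
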